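# REPAIRING STRUCTURAL POISONING ON EVERY GRAPH: ONE PRECONDITIONER AND A SHARP DEPTH LAW

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A gradient preconditioner can restore label transfer after structural poisoning on a graph family for which it was designed. We ask whether every graph has such a preconditioner. For the depth-$L$ propagation teacher, we construct from the released graph alone a normalized preconditioner in which the score change caused by any $B$ edge edits has squared norm $O(B\log^{7/2}L)$. The bound is independent of graph size, degrees and feature dimension. Without preconditioning the order is $BL$. The exponent $7/2$ is optimal, already on forests. For personalized PageRank with restart probability $\alpha$, the optimal order is $B\log^2(1/\alpha)$. At a fixed clean margin, preconditioned gradient descent therefore attains the minimax risk over all graphs and attacks, up to logarithmic factors. Without a margin, one added edge defeats every preconditioner until the label count is exponential in $L$, although $O(L)$ labels suffice statistically.

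## 1 INTRODUCTION

A learner need not locate poisoned edges to undo their effect. It can give every vertex a trainable bias and fit the missing part of the score. Ordinary gradient descent then changes only the biases of labeled vertices. A preconditioner determines how each correction spreads, and it must be chosen without knowing where the attack occurred.

Anonymous (2027) separates what labels reveal after poisoning from what training transfers. That paper proves a coverage law on a family of trees and, on a second family, gives an explicit preconditioner that attains the information reference. Both results use observable blocks with a common label. An arbitrary graph has no such blocks. The regions affected by different edges overlap, and each edit changes the effect of the others.

Our question is whether the released graph always determines one preconditioner that repairs every small attack, and what depth costs it. The known stability estimate grows linearly with depth. We show that the best possible cost is polylogarithmic and determine its exponent.

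- **A universal preconditioner.** Every graph has repair cost $O(B\log^{7/2}L)$. One matrix, computable in expected polynomial time, serves all features, budgets, additions and deletions (Theorem 4.1).
- **Sharp depth laws.** Forests require this order. For PageRank the sharp order is $B\log^2(1/\alpha)$ (Theorems 4.1–4.2).
- **Transfer on all graphs.** With $m$ labels on $N$ vertices and a fixed margin, the minimax risk is $1/m+\min\{1,BL/N,B/m\}$ up to logarithms. Preconditioned gradient descent attains it, and ordinary gradient descent does not (Theorem 5.1).
- **A gap that no preconditioner closes.** Without a margin there is an exponential separation at degree four and budget one (Proposition 5.2).

## 2 RELATED WORK

**Structural perturbations.** Stability theory bounds the size of an output change (Gama et al., 2020), and certification asks whether a prediction can change (Bojchevski & Günnemann, 2019; Gosch et al., 2026). Bressan et al. (2026) study active queries on corrupted graphs, with guarantees governed by expansion. We allow large output changes and bound the complexity of learning them from passive labels. The closest size-free result is due to Kleinberg (2000): the vertex sets that $B$ edge failures can cut off have VC dimension $O(B)$. It concerns connectivity rather than diffusion.

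**Graph kernels and training.** Correct and Smooth spreads observed residuals by diffusion (Huang et al., 2021). Graph prediction bounds use the cut size of the labeling and grow logarithmically with $N$ (Herbster et al., 2008; Cesa-Bianchi et al., 2013). Our labelings may have large cuts. The repair cost defined below is a squared factorization norm (Linial et al., 2007). We know of no earlier bound on it that is subpolynomial in $L$ and independent of $N$. Our training analysis follows the leave-one-out argument of Schliserman & Koren (2022). Proposition 5.2 realizes known dimension obstructions (Ben-David et al., 2002; Warmuth & Vishwanathan, 2005) with a single edge.

**Rankings and hitting times.** Records under a random ranking underlie the least-element lists of Cohen (1997), and our expansion is a random-walk analogue of a hierarchical basis (Yserentant, 1986). Sampling from an opponent's weights is the idea behind stable lotteries (Cheng et al., 2019). We combine it with multiplicative weights (Freund & Schapire, 1999). Norris et al. (2014) bound the probability of first hitting a vertex at time $t$ by $O(\log N/t)$, and Chiclana (2026) refutes their conjectured square-root improvement at unrestricted degree. We need a size-free estimate for nearly uniform chains and derive it from Liskevich & Perelmuter (1995). Our lower bound adapts the concentrated hitting times of Norris et al. (2014) and the Hilbert-matrix test for triangular truncation (Kwapień & Pełczyński, 1970).

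## 3 TRANSDUCTIVE REPAIR MODEL

**Teacher and attack.** Graphs are simple and undirected on $V=[N]$. Fix $0<\lambda\le1$ and put $d_v=\deg(v)+\lambda$. As in Anonymous (2027), a graph with adjacency matrix $A$ propagates by $\operatorname{diag}(d_v)^{-1}(A+\lambda I)$. Write $P$ for this matrix on the released graph $G$, and $\bar P$ for it on the hidden clean graph $\bar G$. The two edge sets differ in at most $B$ pairs. Degrees are unrestricted, and the attack need not preserve the teacher.

The rows of the feature matrix $X$ and the unknown readout $w$ have Euclidean norm at most one. The label $y_v$ is $+1$ if the clean score $(\bar P^LXw)_v$ is positive, and $-1$ otherwise. A world $(\bar G,G,X,w)$ has *margin* $\gamma$ if every clean score has magnitude at least $\gamma$.

**Sampling and risk.** After the world is fixed, a uniform $m$-subset $S\subset V$ is drawn, with $1\le m<N$. The learner sees $G$, $X$ and the labels on $S$. Its risk $R$ is its expected error fraction on $V\setminus S$.

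**Preconditioned training.** The model is $f=P^LX\xi+b$, with one bias per vertex, and it predicts $+1$ where $f_v>0$. Call $K\in\mathbb R^{N\times N}$ *normalized* if it is positive definite and $K_{vv}\le1$ for all $v$. Let $\mathcal L_S=\sum_{v\in S}\log(1+e^{-y_vf_v})$. Start at zero and take $m+1$ steps of
$$(\xi,b)\leftarrow(\xi,b)-\frac1{2(m+1)}\big(\nabla_\xi\mathcal L_S,\;K\nabla_b\mathcal L_S\big).\tag{1}$$
The choice $K=I$ is ordinary gradient descent. Changing $K$ alters only the update.

**Repair cost.** Let $\mathcal R_{L,B}(G)$ contain the *residuals* $r=\bar P^Lx-P^Lx$, over all $\bar G$ within $B$ edits of $G$ and all signals $x\in[-1,1]^V$. For $x=Xw$, the parameters $(w,r)$ reproduce the clean scores. Define
$$\kappa_{L,B}(G)=\inf_{K\text{ normalized}}\ \sup_{r\in\mathcal R_{L,B}(G)}r^\top K^{-1}r.$$
This is the squared distance to the repairing biases in the best geometry that can be chosen in advance. The identity gives $\|r\|_2^2\le16BL$, and this order is attained (Appendices A.1 and C.3).

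Logarithms are natural. The symbols $c,C,L_0,\alpha_0$ denote positive absolute constants.

## 4 SHARP REPAIR COST

**Theorem 4.1** (Depth law for repair)**.**

***(i) Construction.*** *For every $G$ and $L\ge1$ there is a normalized $K_{G,L}$ such that, for all $B$ and all $r\in\mathcal R_{L,B}(G)$,*
$$r^\top K_{G,L}^{-1}r\le CB\log^{7/2}(2L).$$
*It can be computed in an expected number of arithmetic operations polynomial in $N$ and $L$.*

***(ii) Optimality.*** *For all $B\ge1$ and $L\ge L_0$,*
$$\boxed{\sup_G\kappa_{L,B}(G)\asymp B\log^{7/2}L.}$$
*The lower bound holds on forests, using only edge additions with distinct endpoints.*

**Proof sketch.** Split each vertex into as many *ports* as it has neighbors. The walk on ports has nearly uniform stationary measure, and the residual obeys the released propagation rule outside $2B$ ports. Rank the ports, and say that the walk sets a *record* when it reaches a higher rank than before. Telescoping over records expands the residual in fixed features, namely the probabilities of a record at a given port and time. The coefficient at a port is small unless a walk from it is likely to meet the attack before its next record.

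We find rankings under which, on average, each walk sets $O(\log L)$ records and each attacked port contributes $O(\log L)$ to the coefficients. Summing over time scales costs a third logarithm. Hitting times can concentrate only to relative precision $(\log L)^{-1/2}$, which costs the remaining half power.

For the lower bound, cut a long path at an unknown edge. Representing all cut positions costs $\log^2L$. Attach trees whose walks reach the path at order $\log^{3/2}L$ distinguishable times. Each arrival time reads an independent sign from the signal, so the two costs multiply. Appendices A and B contain the full proofs.

Now replace $P^L$ and $\bar P^L$ by the PageRank operators $\alpha\sum_{t\ge0}(1-\alpha)^tP^t$ and $\alpha\sum_{t\ge0}(1-\alpha)^t\bar P^t$. Call the resulting cost $\kappa^{\rm PR}_{\alpha,B}(G)$.

**Theorem 4.2** (PageRank law)**.** *For all $B\ge1$ and $0<\alpha\le\alpha_0$,*
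$$\boxed{\sup_G\kappa^{\rm PR}_{\alpha,B}(G)\asymp B\log^2(1/\alpha).}$$

At $\alpha=1/L$ the two teachers have comparable mean walk lengths. A geometric walk length is memoryless, so arrival times carry no additional information. This accounts for the factor $\log^{3/2}L$ between the laws.

## 5 WHEN ONE PRECONDITIONER TRANSFERS LABELS

### 5.1 ALL GRAPHS WITH A CLEAN MARGIN

**Theorem 5.1** (Training on arbitrary poisoned graphs)**.** *Consider all worlds on $N$ vertices with depth $L$, budget $B$ and margin $\gamma>0$.*

***(i) Preconditioned training.*** *In every such world, (1) with $K=K_{G,L}$ satisfies*
$$R\le\frac{C\log^2(2m)}{\gamma^2}\left(\frac1m+\min\left\{\frac{BL}N,\ \frac{B\log^{7/2}(2L)}m\right\}\right).$$

*For the next two parts, assume $\gamma\le1/4$, $L\ge8/\lambda$ and $1\le B\le N/6$.*

***(ii) Information limit.*** *For $m\le N/4$, every randomized learner has worst-world risk at least*
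$$c\lambda\left(\frac1m+\min\left\{1,\frac{BL}N,\frac Bm\right\}\right).$$

***(iii) Ordinary training.*** *With $K=I$, the worst-world risk is at least $c\lambda\min\{1,BL/N\}$ for every $m<N$, every step size and every horizon.*

The procedure in (i) uses neither $B$ nor $\gamma$. For fixed $\gamma$ and $\lambda$, parts (i) and (ii) match up to logarithms in $m$ and $L$. At $L\asymp N/B$, ordinary training has constant risk even when almost all vertices are labeled. Preconditioned training reaches any fixed accuracy with $B\operatorname{polylog}N$ labels.

The rate has the same three regimes as the tree law of Anonymous (2027). Those trees have no margin, and their capacity per edge can be exponential in $L$. At a fixed margin, the capacity over all graphs is linear in $L$.

### 5.2 A GAP WITHOUT A MARGIN

**Proposition 5.2** (One edge defeats every preconditioner)**.** *Let $k$ be sufficiently large and $L=3k+2$. There are a released graph of maximum degree four, scalar features, a known readout, and $2^k$ clean graphs, each missing one edge, with the following properties. Some learner has risk at most $k/(m+1)$ in every world. For $m\le2^k/200$, training by (1) has worst-world risk at least $1/25$ for every $K$ chosen from $(G,X,S)$, at all step sizes and horizons.*

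Appendix C proves both results of this section.

## 6 DISCUSSION AND LIMITATIONS

Label transfer after poisoning does not require recognizable blocks. Under a clean margin, the released graph determines a preconditioner that is nearly minimax for all budgets at once.

The sharp exponents concern repair cost for preconditioners that do not see the signal. Classification risk is determined only up to logarithms, and its optimal dependence on $\gamma$ remains open. The improvement over the identity matters for long-range propagation, since both costs are $O(B)$ at bounded depth. The lower-bound forests have size exponential in $L$, and polynomial-size graphs may admit a smaller exponent. The teachers are linear. The construction is not optimized for speed, and we report no experiments.

## REFERENCES

N. Alon. Tools from higher algebra. In *Handbook of Combinatorics*, 1995.

Anonymous. Learning after structural poisoning: Label coverage and label transfer. Under review at *ICLR*, 2027.

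S. Ben-David, N. Eiron, and H. U. Simon. Limitations of learning via embeddings in Euclidean half spaces. *JMLR*, 3, 2002.

A. Bojchevski and S. Günnemann. Certifiable robustness to graph perturbations. In *NeurIPS*, 2019.

M. Bressan, N. Cesa-Bianchi, T. d'Orsi, E. Esposito, and S. Lattanzi. Active learning on adversarially corrupted graphs. arXiv:2607.04869, 2026.

N. Cesa-Bianchi, C. Gentile, F. Vitale, and G. Zappella. Random spanning trees and the prediction of weighted graphs. *JMLR*, 14, 2013.

Y. Cheng, Z. Jiang, K. Munagala, and K. Wang. Group fairness in committee selection. In *EC*, 2019.

R. Chiclana. Nonconcentration of hitting times for random walks on graphs. arXiv:2605.17513, 2026.

E. Cohen. Size-estimation framework with applications to transitive closure and reachability. *JCSS*, 55, 1997.

Y. Freund and R. E. Schapire. Adaptive game playing using multiplicative weights. *Games and Economic Behavior*, 29, 1999.

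F. Gama, J. Bruna, and A. Ribeiro. Stability properties of graph neural networks. *IEEE Transactions on Signal Processing*, 68, 2020.

L. Gosch, X. Chen, Y. Scholten, and S. Günnemann. Certifying graph neural networks against label and structure poisoning. arXiv:2611.03350, 2026.

M. Haase. Form inequalities for symmetric contraction semigroups. arXiv:1503.02895, 2015.

M. Herbster, G. Lever, and M. Pontil. Online prediction on large diameter graphs. In *NeurIPS*, 2008.

Q. Huang, H. He, A. Singh, S.-N. Lim, and A. R. Benson. Combining label propagation and simple models out-performs graph neural networks. In *ICLR*, 2021.

J. Kleinberg. Detecting a network failure. In *FOCS*, 2000.

S. Kwapień and A. Pełczyński. The main triangle projection in matrix spaces and its applications. *Studia Mathematica*, 34, 1970.

N. Linial, S. Mendelson, G. Schechtman, and A. Shraibman. Complexity measures of sign matrices. *Combinatorica*, 27, 2007.

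V. A. Liskevich and M. A. Perelmuter. Analyticity of submarkovian semigroups. *Proceedings of the AMS*, 123, 1995.

R. Lyons and Y. Peres. *Probability on Trees and Networks*. Cambridge University Press, 2016.

J. Norris, Y. Peres, and A. Zhai. Surprise probabilities in Markov chains. arXiv:1408.0822, 2014.

M. Schliserman and T. Koren. Stability vs implicit bias of gradient methods on separable data and beyond. In *COLT*, 2022.

M. K. Warmuth and S. V. N. Vishwanathan. Leaving the span. In *COLT*, 2005.

H. Yserentant. On the multi-level splitting of finite element spaces. *Numerische Mathematik*, 49, 1986.

## A CONSTRUCTION OF THE PRECONDITIONER

Symbols introduced in an appendix are local to it. Throughout, $\tau_a$ is the first time $t\ge0$ at which a walk visits $a$, and $\tau_F=\min_{a\in F}\tau_a$.

### A.1 PORTS AND THE LIFTED RESIDUAL

Let $n_v=\max\{\deg_G(v),1\}$, $\Omega=\{(v,i):i\in[n_v]\}$ and $n=|\Omega|\le N^2$. The port walk $(Z_t)$ has transition matrix
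$$Q\big((v,i),(v',i')\big)=P(v,v')/n_{v'}.$$
Set $\mu(v,i)=d_v/n_v$ for nonisolated $v$, and $\mu(v,1)=1$ for isolated $v$. Then $Q$ is reversible with respect to $\mu$, and $1\le\mu\le2$. In particular, every column of every $Q^t$ sums to at most two.

Fix a clean graph. Let $k_v$ count the edited pairs containing $v$, and put $j_v=\min\{k_v,n_v\}$. The set $F=\{(v,i):i\le j_v\}$ has at most $2B$ elements.

If $k_v\ge1$, let $M\ge n_v$ be the larger of the clean and released values of $d_v$. Rows $v$ of $P$ and $\bar P$ share mass at least $(M-k_v)/M$, so their total variation distance is at most $j_v/n_v$. If $k_v=0$, the rows agree. Hence
$$|((\bar P-P)h)(v)|\le2j_v/n_v\qquad\text{whenever }\|h\|_\infty\le1.\tag{2}$$

Put $r_t=\bar P^tx-P^tx$ and $e_t=(\bar P-P)\bar P^{t-1}x$, so that $r_t=Pr_{t-1}+e_t$. Define $u_t=0$ for $t\le0$. For $t\ge1$ define
$$u_t(v,i)=(Pr_{t-1})(v)+\begin{cases}n_ve_t(v)/j_v,&i\le j_v,\\0,&i>j_v.\end{cases}\tag{3}$$
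The average of $u_t$ over the ports of $v$ is $r_t(v)$. Together with (2), this gives
$$\|u_t\|_\infty\le4,\qquad u_t=Qu_{t-1}\ \text{ outside }F.\tag{4}$$

By reversibility, column $v$ of any power of $P$ sums to at most $2n_v$. Applying (2) to $r_L=\sum_{t=1}^LP^{L-t}e_t$ therefore yields
$$\|r_L\|_1\le8BL,\qquad\|r_L\|_2^2\le16BL.\tag{5}$$

### A.2 BALANCED RANKINGS

Fix $0<\alpha\le1/2$, and put $\beta=1-\alpha$ and $\Lambda=1+\log(4/\alpha)$. Let $\zeta$ be an independent lifetime with $\Pr(\zeta\ge t)=\beta^t$.

A ranking is a total order on $\Omega$. Time $t$ is a *record* if $Z_t$ strictly outranks $Z_0,\dots,Z_{t-1}$, and time zero is always a record. Let $T$ be the first positive record time, or $\infty$ if there is none. Define
$$\operatorname{rec}(z)=\mathbb E_z\#\{\text{records }t\le\zeta\},\qquad\operatorname{load}(z)=\sum_{a\in\Omega}\Pr\nolimits_a(\tau_z<T,\ \tau_z\le\zeta).$$
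Their sum, $\operatorname{cost}(z)$, is at most $2n$.

**Lemma A.1** (Balanced rankings)**.** *There are $J=n^2$ rankings whose average cost at every port is at most $16\Lambda$. They can be found in expected polynomial time.*

*Proof.* First fix a positive probability vector $q$ on $\Omega$. Put
$$U=\sum_{t\ge0}\beta^tQ^t,\qquad U'=\sum_{t\ge0}(1-\alpha/2)^tQ^t,\qquad\omega=q+\tfrac\alpha2U'q.$$
The column-sum bound gives $\sum_z\omega(z)\le3$. Comparing coefficients of $Q^t$ gives $U\le U'$ and $UU'\le(2/\alpha)U'$ entrywise. Thus
$$U\omega\le2U'q\le(4/\alpha)\,\omega.\tag{6}$$

Give the ports independent exponential clocks with rates $\omega$, and rank earlier clocks higher. Condition on the trajectory up to time $\zeta$. List its distinct ports as $a_0,\dots,a_M$ in order of first visit, and let $W_j=\sum_{i\le j}\omega(a_i)$.

The first visit to $a_j$ is a record with probability $\omega(a_j)/W_j$, and
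$$\sum_{j=0}^M\frac{\omega(a_j)}{W_j}\le1+\log\frac{W_M}{W_0}.$$
Since $\mathbb E_aW_M\le(U\omega)(a)$, Jensen's inequality and (6) give $\mathbb E\operatorname{rec}(a)\le\Lambda$ for every $a$.

The event $\tau_{a_j}<T$ says that $a_0$ ranks highest among $a_0,\dots,a_j$. It has probability $\omega(a_0)/W_j$. Consequently
$$\sum_z\omega(z)\,\mathbb E\operatorname{load}(z)=\sum_a\omega(a)\,\mathbb E_a\sum_j\frac{\omega(a_j)}{W_j}=\sum_a\omega(a)\,\mathbb E\operatorname{rec}(a)\le3\Lambda.$$
As $q\le\omega$, we have $\mathbb E\langle q,\operatorname{cost}\rangle\le4\Lambda$. A sampled ranking thus satisfies $\langle q,\operatorname{cost}\rangle\le8\Lambda$ with probability at least $1/2$. This condition can be checked by solving polynomially many linear systems for absorption probabilities.

Now start with weight one on each port. In each of $J$ rounds, normalize the weights to obtain $q$, find such a ranking, and multiply the weight of $z$ by $1+\operatorname{cost}(z)/(2n)$. Total weight grows by a factor at most $e^{4\Lambda/n}$ per round. Since $1+s\ge2^s$ on $[0,1]$, every $z$ satisfies
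$$\frac{\log2}{2n}\sum_{i=1}^J\operatorname{cost}_i(z)\le\log n+\frac{4\Lambda J}n.$$
Taking $J=n^2$ proves the claim. □

### A.3 A SIZE-FREE HITTING ESTIMATE

We use the following theorem of Liskevich & Perelmuter (1995); see also Haase (2015). A symmetric sub-Markovian semigroup $e^{-sD}$ extends analytically to contractions on $L^p$, $1<p<\infty$, in the sector $|\arg s|\le\arccos|1-2/p|$.

For $p\ge2$, the sine of this angle is $2\sqrt{p-1}/p\ge p^{-1/2}$. Cauchy's estimate on the disc of radius $k/\sqrt p$ about $k>0$ gives
$$\|De^{-kD}\|_{p\to p}\le\sqrt p/k.\tag{7}$$

**Lemma A.2.** *For all ports $z,a$ and all $t\ge0$, $(t+1)\Pr_z(\tau_a=t)\le C\sqrt{\log(t+2)}$.*

*Proof.* We may assume $z\ne a$ and $t\in\{2k+1,2k+2\}$ with $k\ge1$. Let $Q_a$ be $Q$ restricted to $\Omega\setminus\{a\}$, and put $D=I-Q_a^2$ and $h=D\mathbf 1$. Norms in this proof are taken with respect to $\mu$. They dominate pointwise values because $\mu\ge1$.

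The matrix $Q_a^2$ is substochastic and self-adjoint, with spectrum in $[0,1]$. Also $h(z')=\Pr_{z'}(\tau_a\le2)\in[0,1]$. Stationarity gives $\|h\|_1\le2\mu(a)\le4$, so $\|h\|_2\le2$.

Let $\rho(s)=(e^{-sD}h)(z)\ge0$. The inequality $|s^k-e^{-k(1-s)}|\le1/k$ on $[0,1]$ and the spectral theorem give
$$\Pr\nolimits_z(\tau_a=t)\le(Q_a^{2k}h)(z)\le\rho(k)+2/k.$$

The function $g_s=\int_0^se^{-s'D}h\,ds'=\mathbf 1-e^{-sD}\mathbf 1$ takes values in $[0,1]$ and has $\|g_s\|_1\le4s$. In particular $\int_0^\infty\rho\le1$, so some $s\in[0,k]$ has $\rho(k+s)\le1/k$. For this $s$, (7) gives
$$\rho(k)=\rho(k+s)+(De^{-kD}g_s)(z)\le\frac1k+\frac{\sqrt p}k(4k)^{1/p}.$$
Take $p=2+\log(4k)$. □

### A.4 PROOF OF THEOREM 4.1(i)

Take $\alpha=1/(2L)$, so that $\Pr(\zeta\ge L)\ge1/2$ and $\Lambda\le C\log(2L)$.

**Record expansion.** Fix a ranking and define
$$\phi_z(a,t)=\Pr\nolimits_z(Z_t=a,\ t\text{ is a record}),\qquad c_s(a)=u_s(a)-\mathbb E_au_{s-T}(Z_T).$$
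Terms evaluated at an infinite time are zero. Let $0=T_0<T_1<\cdots$ be the record times. At time $T_j$ the current port is the highest so far. The strong Markov property therefore gives
$$\mathbb E_zc_{L-T_j}(Z_{T_j})=\mathbb E_zu_{L-T_j}(Z_{T_j})-\mathbb E_zu_{L-T_{j+1}}(Z_{T_{j+1}}).$$
The terms vanish for $j\ge L$. Summing over $j$ yields
$$u_L(z)=\sum_a\sum_{t=0}^{L-1}\phi_z(a,t)\,c_{L-t}(a).\tag{8}$$

**Coefficients.** Fix $1\le s\le L$ and put $M_t=u_{s-t}(Z_t)$. By (4), $M_{t\wedge\tau_F}$ is a martingale. Optional stopping gives
$$c_s(a)=\mathbb E_a[M_{\tau_F\wedge T\wedge s}-M_{T\wedge s}],\qquad|c_s(a)|\le8\Pr\nolimits_a(\tau_F<T,\ \tau_F\le L).$$
Bound the squared probability by the probability, take a union bound over $F$, and use the independence of $\zeta$. This gives
$$\sum_ac_s(a)^2\le128\sum_{z\in F}\operatorname{load}(z).\tag{9}$$

**Features.** A record is a first visit, so $\phi_z(a,t)\le\Pr_z(\tau_a=t)$. Also $\sum_{a,\,t<L}\phi_z(a,t)\le2\operatorname{rec}(z)$. Lemma A.2 gives
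$$\sum_{a,\,t<L}(t+1)\phi_z(a,t)^2\le C\sqrt{\log(2L)}\,\operatorname{rec}(z).\tag{10}$$

**The matrix.** Index the rankings of Lemma A.1 by $i\in[J]$. For $a\in\Omega$ and $0\le t<L$, set
$$\Phi_v(i,a,t)=\sqrt{\frac{t+1}J}\;\frac1{n_v}\sum_{z\text{ a port of }v}\phi^i_z(a,t),\qquad\Theta(i,a,t)=\frac{c^i_{L-t}(a)}{\sqrt{J(t+1)}}.$$
The matrix $\Phi$ with rows $\Phi_v$ is built from $G$ and $L$ alone. Averaging (8) over ports and rankings gives $r_L=\Phi\Theta$. Lemma A.1, (9), (10) and convexity of the squared norm give
$$\Gamma:=\max_v\|\Phi_v\|_2^2\le C\log^{3/2}(2L),\qquad\|\Theta\|_2^2\le CB\Lambda\sum_{t<L}\frac1{t+1}\le CB\log^2(2L).$$
Define
$$K_{G,L}=\tfrac12\big(I+\Phi\Phi^\top/\Gamma\big).$$
This matrix is normalized, and $\Phi^\top K_{G,L}^{-1}\Phi\preceq2\Gamma I$. Hence
$$r_L^\top K_{G,L}^{-1}r_L\le2\Gamma\|\Theta\|_2^2\le CB\log^{7/2}(2L).$$
Each $\phi_z(a,t)$ is computed from powers of $Q$ restricted to the ports ranked below $a$. This proves the running-time claim. □

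### A.5 UPPER BOUND IN THEOREM 4.2

Let $\bar s$ be the clean PageRank score. The residual satisfies $r=\beta Pr+e$ with $e=\beta(\bar P-P)\bar s$. Lifting these two terms as in (3) gives a function $u$ with port averages $r$, with $\|u\|_\infty\le4$, and with $u=\beta Qu$ outside $F$.

Put $M_t=\beta^tu(Z_t)$, $M_\infty=0$ and $c(a)=u(a)-\mathbb E_aM_T$. Telescoping over records gives
$$u(z)=\sum_a\phi_z(a)c(a),\qquad\phi_z(a)=\sum_{t\ge0}\beta^t\phi_z(a,t)\le1.$$
Thus $\sum_a\phi_z(a)^2\le\operatorname{rec}(z)$. Optional stopping gives $|c(a)|\le8\mathbb E_a[\beta^{\tau_F};\tau_F<T]$, so $\sum_ac(a)^2\le64\sum_{z\in F}\operatorname{load}(z)$.

Average over ports and rankings as in Appendix A.4. Now $\Gamma\le16\Lambda$ and $\|\Theta\|_2^2\le CB\Lambda$, so the cost is at most $CB\Lambda^2$. □

## B MATCHING LOWER BOUNDS

### B.1 AN UNKNOWN CUT WITH INDEPENDENT SIGNS

The following lemma applies to either teacher.

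**Lemma B.1.** *Let $\log n\ge20$. Suppose a graph has distinct probe vertices $(i,s)\in[n]\times[D]$, edges $e_1,\dots,e_{n-1}$, and signals $x^\epsilon\in[-1,1]^V$ for $\epsilon\in\{\pm1\}^D$. Suppose that, after deleting $e_j$, the score of $x^\epsilon$ at every probe $(i,s)$ has magnitude at least $1/2$ and the sign of $\epsilon_s(i-j-\frac12)$. Then $B$ disjoint copies have repair cost at least $cBD\log^2n$.*

*Proof.* Let $H_{ij}=1/(i-j-\frac12)$ for $i\in[n]$ and $j\in[n-1]$. This is a submatrix of the Toeplitz operator with symbol $\pi\mathrm ie^{\mathrm i\theta/2}$ on $(0,2\pi)$, so $\|H\|\le\pi$.

In each copy, choose $j$ and $\epsilon$ uniformly and independently. Delete $e_j$ to obtain the clean graph, use the signal $x^\epsilon$, and let $r$ be the residual. Put $g(i,s)=\epsilon_sH_{ij}$ on the probes and $g=0$ elsewhere.

Since $\sum_i|H_{ij}|\ge\log n$, the clean score has inner product at least $\frac12BD\log n$ with $g$. The released score is bounded by one and does not depend on the cuts. Conditional on the signs,
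$$\|\mathbb Eg\|_1=\frac{BD\|H\mathbf 1\|_1}{n-1}\le\pi BD\sqrt{\frac n{n-1}}\le5BD.$$
Therefore $\mathbb E\langle r,g\rangle\ge\frac14BD\log n$.

By independence of the signs, $\mathbb Egg^\top$ is block diagonal on the probes, with blocks $HH^\top/(n-1)$. Every normalized $K$ thus has
$$\mathbb E\,g^\top Kg\le\frac{\pi^2}{n-1}BDn\le2\pi^2BD.$$
Cauchy–Schwarz gives $(\mathbb E\langle r,g\rangle)^2\le\mathbb E[r^\top K^{-1}r]\;\mathbb E[g^\top Kg]$, which proves the lemma. □

### B.2 DELAY TREES

We use standard electrical facts (Lyons & Peres, 2016, Chapter 2). Give each edge unit resistance, and call $d_v$ the weight of $v$.

- The mean time to cross a bridge from one endpoint is the total weight on the starting side.
- Stop a walk on a set, ground that set, and inject unit current at the start. The expected number of visits to $v$ before stopping is $d_v$ times its voltage. Every voltage is at most the effective resistance. The probability of stopping at a vertex is the current into it.

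Let $n=2^k$ with $k$ large, and let $M\in[n^{10},n^{11}]$ be an integer. A *delay tree* has hubs $h_1,\dots,h_k$ and root $h_{k+1}$. Hub $h_j$ carries $2^jM$ pendant leaves and is joined to $h_{j+1}$ by a path of length $R_j=2^{-j}n^5$. The *delay* is the hitting time of the root from $h_1$.

**Lemma B.2.** *There are $\delta\asymp k^{-1/2}$ and $D\asymp k^{3/2}$ delay trees whose mean delays satisfy*
$$ckn^{15}\le t_s\le Ckn^{16},\qquad t_{s+1}\ge(1+5\delta)t_s.$$
*The $s$th delay is within $\delta t_s$ of $t_s$ with probability at least $0.9$.*

*Proof.* Put $\theta=n^5M$. Stage $j$ consists of $h_j$, its leaves and the interior of its outgoing path. It has weight of order $2^jM$. The total weight behind any edge of that path has the same order. The passage time $\sigma_j$ from $h_j$ to $h_{j+1}$ therefore has mean of order $R_j2^jM=\theta$.

From any vertex in stage $i\le j$, the mean time to reach $h_{j+1}$ is at most $C(j-i+1)\theta$. During the passage from $h_j$, a vertex $v$ is visited at most $d_vR_j$ times in expectation. Using $\sigma_j^2\le2\sum_{t<\sigma_j}(\sigma_j-t)$ and the Markov property,
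$$\mathbb E\sigma_j^2\le CR_j\sum_{i\le j}2^iM(j-i+1)\theta\le C\theta^2.$$
The passage times are independent. The delay thus has mean $t(M)\asymp k\theta$ and variance at most $Ck\theta^2$. Chebyshev's inequality gives the concentration claim with $\delta=C_1/\sqrt k$, for a large absolute constant $C_1$.

By the bridge formula, $t(M)$ is affine in $M$ with nonnegative coefficients. Hence $t(M+1)\le(1+n^{-10})t(M)$. Start at $M=n^{10}$, and repeatedly take the first integer that increases the mean by a factor at least $1+5\delta$. Each factor is at most $1+6\delta$, while $t(n^{11})/t(n^{10})\asymp n$. This produces $D\asymp(\log n)/\delta\asymp k^{3/2}$ trees. □

### B.3 PROOF OF THEOREM 4.1(ii)

**Graph and signals.** Choose $n=2^k$ with $n^{17}\le L<(2n)^{17}$. Take a path on $1,\dots,n$, called the spine, with edges $e_j=\{j,j+1\}$. At each spine vertex $i$, root one copy of each tree from Lemma B.2. The probe $(i,s)$ is the first hub of the $s$th copy. Also make $1$ and $n$ the roots of complete binary trees of depth $L$, called the left and right *tapes*. The resulting graph is a tree.

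Put $\nu=1/(3+\lambda)$. Let $I_s$ be the set of tape levels within $2\nu\delta t_s$ of $\nu(L-t_s)$. For large $k$ these windows lie in $(0,L)$. They are disjoint because $1+2\delta<(1+5\delta)(1-2\delta)$. On levels in $I_s$, set $x^\epsilon=\epsilon_s$ on the right tape and $x^\epsilon=-\epsilon_s$ on the left tape. Set $x^\epsilon=0$ elsewhere.

Delete $e_j$ and start a walk at $(i,s)$. Its component contains only the left tape if $i\le j$, and only the right tape otherwise. All $o(1)$ terms below are uniform as $k\to\infty$.

**Reaching the spine.** With probability at least $0.9$, the walk first reaches $i$ within $\delta t_s$ of time $t_s$.

**Entering the tape.** From $i$, run the walk until it reaches level $k$ of the tape or the last hub $h_k$ of some delay tree. The effective resistance to this set is at most $n$.

Each such hub lies at the end of a path of length $n^4$, so it receives current at most $n^{-3}$. There are at most $nD$ of these hubs. The walk therefore stops in the tape with probability $1-o(1)$.

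The vertices accessible before stopping have total weight $O(Dn^5)$, so the mean duration is $O(Dn^6)$. The duration is at most $n^7$ with probability $1-o(1)$. On these events, the total time elapsed is less than $L$.

**Moving along the tape.** Until it returns to level zero, the level has independent increments $+1,-1,0$ with probabilities $2\nu,\nu,\lambda\nu$. The bottom cannot be reached by time $L$. The probability of returning from level $k$ to level zero by that time is at most $2^{-k}$. The increments have mean $\nu$ and variance at most one, and $L=o(n^{18})$. Their sum up to time $L$ is therefore within $n^9$ of its mean with probability $1-o(1)$.

**Conclusion.** With probability at least $0.8$, the walk at time $L$ is in its tape, at a level within $\nu\delta t_s+3n^9$ of $\nu(L-t_s)$. Since $3n^9\le\nu\delta t_s$, that level belongs to $I_s$. The score at $(i,s)$ thus has the required sign and magnitude at least $0.6$. Lemma B.1 gives a forest with
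$$\kappa_{L,B}\ge cBD\log^2n\asymp B\log^{7/2}L.$$
The attack adds one spine edge in each copy. Part (i) supplies the matching upper bound. □

### B.4 LOWER BOUND IN THEOREM 4.2

Choose $n=2^k$ with $n^3\le1/\alpha<(2n)^3$. Use the spine with two tapes of depth $n^4$ and no delay trees. The probes are the spine vertices, so $D=1$. The signal is $\epsilon$ on all positive levels of the right tape, $-\epsilon$ on those of the left tape, and zero on the spine.

The PageRank score is the expected signal at time $\zeta$. After a spine edge is deleted, a walk from any probe reaches level $k$ of its tape in mean time $O(n^2)$. It does so before time $\zeta$ with probability $1-O(1/n)$. With probability $1-o(1)$, we also have $\zeta<n^4$ and no subsequent return to the spine by time $\zeta$. Lemma B.1 gives cost at least $cB\log^2(1/\alpha)$. □

## C TRAINING BOUNDS

### C.1 AN ORACLE INEQUALITY

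Write $\theta=(\xi,K^{-1/2}b)$. Then (1) is ordinary gradient descent on the features $((P^LX)_v,(K^{1/2})_v)$, whose squared norms are at most two. Let $\ell_v(\theta)$ be the logistic loss at $v$. It is $\sqrt2$-Lipschitz and $\frac12$-smooth, and $\|\nabla\ell_v\|\le\sqrt2\,\ell_v$.

**Lemma C.1.** *For every normalized $K$ and every $\theta$, both independent of $S$,*
$$R\le6\left(\frac{\|\theta\|^2}{m+1}+\frac1N\sum_v\ell_v(\theta)\right).$$

*Proof.* Put $n=m+1$ and $\eta=1/(2n)$. Fix an $n$-set $A$, and let $\theta_t$ be gradient descent from zero on $\mathcal L=\mathcal L_A$ with step $\eta$. This loss is convex, nonnegative and $(n/2)$-smooth, so $\|\nabla\mathcal L\|^2\le n\mathcal L$. Hence
$$\|\theta_{t+1}-\theta\|^2\le\|\theta_t-\theta\|^2-\eta\mathcal L(\theta_t)+2\eta\mathcal L(\theta).$$
Summing gives $\eta\sum_{t<n}\mathcal L(\theta_t)\le E$, where $E=\|\theta\|^2+\mathcal L(\theta)$. The loss does not increase along the iterates, so $\mathcal L(\theta_n)\le2E$.

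Let $\theta_t^v$ be the iterates on $A\setminus\{v\}$ with the same step. Their update map is nonexpansive, by convexity and smoothness. Therefore
$$\|\theta_n-\theta_n^v\|\le\sqrt2\,\eta\sum_{t<n}\ell_v(\theta_t),\qquad\sum_{v\in A}\ell_v(\theta_n^v)\le\mathcal L(\theta_n)+2\eta\sum_{t<n}\mathcal L(\theta_t)\le4E.$$
Each mistake costs at least $\log2$, so there are at most $6E$ leave-one-out mistakes. The sample together with a uniform test vertex forms a uniform $n$-set with a uniform distinguished element. Divide by $n$ and average over $A$. □

### C.2 PROOF OF THEOREM 5.1(i)

Let $r$ be the residual of $x=Xw$, and put $s=\log(m+1)/\gamma$. The comparator $(\xi,b)=s(w,r)$ has loss at most $1/(m+1)$ at every vertex. By Theorem 4.1, its squared norm is at most $s^2(1+CB\log^{7/2}(2L))$.

The comparator $s(w,0)$ has squared norm at most $s^2$ and loss at most $1/(m+1)+s|r_v|$ at $v$. By (5), its mean loss is at most $1/(m+1)+8sBL/N$. Apply Lemma C.1 to both comparators and use $s\ge\log2$. □

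### C.3 PROOF OF THEOREM 5.1(ii)–(iii)

**Family.** Fix an integer $2\le q\le\min\{\lambda L/4,N/(3B)\}$. Each of $B$ components consists of three stars on $q$ vertices, with constant scalar features $-1$, $0$ and $+1$. In the released graph, the middle center is joined to both outer centers. The clean graph retains exactly one of these two edges, according to a hidden sign. Remaining vertices are isolated with feature one, and $w=1$.

**Margin.** A detached outer star has score $\pm1$. On a joined pair, the signal is the hidden sign times $(1+h)/2$, where $h=1$ on the outer star and $h=-1$ on the middle star. Propagation preserves antisymmetry between the two stars. It acts on the center and leaf values of $h$ by
$$h_c\leftarrow\frac{(\lambda-1)h_c+(q-1)h_l}{q+\lambda},\qquad h_l\leftarrow\frac{h_c+\lambda h_l}{1+\lambda}.$$
Two steps multiply the maximum norm by at most $1-\lambda/(q+1)$. Since $\lambda\lfloor L/2\rfloor\ge q+1$, we have $\|\bar P^Lh\|_\infty\le1/2$. The margin is thus at least $1/4$. Each middle star is labeled by its hidden sign, and no other label depends on that sign.

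**Information.** We apply the coverage argument of Anonymous (2027). Take
$$q=\left\lfloor\min\left\{\frac{\lambda L}4,\frac N{3B},\frac N{2m}\right\}\right\rfloor\ge2$$
and independent fair signs. The sample misses a middle star with probability at least $1-mq/N\ge1/2$. Its sign then remains fair, so every learner has average risk at least $Bq/(4N)$.

For the term $1/m$, use an edgeless graph. Give $\lfloor N/(2m)\rfloor$ vertices feature $(0,1)$ and the rest feature $(1,0)$, and let $w=(1,\pm1)/\sqrt2$. The same argument gives risk at least $1/(16m)$. The larger of the two bounds proves (ii).

**Ordinary training.** Take $q=\lfloor\min\{\lambda L/4,N/(3B)\}\rfloor$ and make all hidden signs positive. By symmetry, $P^LX$ vanishes on the middle stars. With $K=I$, unlabeled biases stay zero. Every unlabeled middle vertex is therefore misclassified, and $R\ge Bq/N$. This proves (iii). The same family has $\|r\|_2^2\ge Bq/16$, so (5) has the correct order for fixed $\lambda$ and large $N$. □

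### C.4 PROOF OF PROPOSITION 5.2

**A hard matrix.** Put $n=2^k$. We use Warren's theorem in the form allowing zeros (Alon, 1995): $M\ge p$ real polynomials of degree at most $d$ in $p$ variables have at most $(8edM/p)^p$ sign patterns.

Factor an $n\times n$ matrix of rank at most $\rho=\lfloor n/200\rfloor$ into $n\times\rho$ and $\rho\times n$ matrices. Its entries are quadratics in $2n\rho$ variables. The number of positivity patterns is therefore at most
$$(8en/\rho)^{2n\rho}\le(1600e)^{n^2/100}<e^{n^2/10}.$$
By Hoeffding's inequality, a uniform binary matrix is within $n^2/4$ entries of a given pattern with probability at most $e^{-n^2/8}$. Hence some $Y\in\{0,1\}^{n\times n}$ differs from every such pattern in at least $n^2/4$ entries.

**Graph.** For each $j\in[n]$, take a complete binary tree $T_j$ of depth $k$. Attach pendant vertices $p_j^+$ and $p_j^-$ to its root, with features $+1$ and $-1$. All other features are zero, and $w=1$.

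For each $i\in[n]$, take two complete binary trees of depth $k$ with a common root. Join leaf $j$ of the first to leaf $i$ of $T_j$ exactly when $Y_{ij}=1$. Let $C_i$ be the $n$ leaves of the second. This graph has maximum degree four and $N\le6n^2$. Clean graph $j$ lacks the edge at $p_j^-$.

In world $j$, the contributions of every other pendant pair cancel outside that pair. The clean score at $v\in C_i$ is thus $\bar P^L(v,p_j^+)$. The distance from $p_j^+$ to $v$ is $3k+2$ if $Y_{ij}=1$, and larger otherwise. Hence $C_i$ is labeled positive exactly when $Y_{ij}=1$.

**Preconditioned training.** Fix $S$ and $K$. In every world, the trained score lies in the span of the $m$ columns of $(P^LX)(P^LX)^\top+K$ indexed by $S$.

Choose one vertex from each $C_i$. Its scores across the $n$ worlds form a matrix of rank at most $m\le\rho$, which misclassifies at least $n^2/4$ entries. The sets $C_i$ split into $n$ disjoint choices of this kind. Averaged over worlds, there are therefore at least $n^2/4-m$ test errors. Dividing by $N-m\le6n^2$ and averaging over $S$ gives risk at least $1/25$ for large $n$.

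**Unrestricted learning.** Predicting by a majority of the worlds consistent with earlier labels makes at most $k$ mistakes on any sequence, since each mistake at least halves their number. Order $S$ at random, choose $t$ uniformly in $\{0,\dots,m\}$, and use this predictor after the first $t$ labels. Given those $t$ vertices, a uniform test vertex is uniform among all remaining vertices. The risk therefore equals the mean mistake rate on a random sequence of $m+1$ distinct vertices, which is at most $k/(m+1)$. □
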